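# Optimal (s, S, p) policies for patient ambiguity and risk averse planners with non-exponential utility

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the stationary infinite horizon inventory and pricing model with a fixed ordering cost and demand bounded away from zero and infinity. The planner is risk and ambiguity averse and has only a riskless account. Chen and Sun proved that an (s, S, p) policy is optimal when utility is exponential. We show that this structure, with wealth dependent thresholds, is exactly optimal for two broad classes of smooth utilities once the planner is patient enough.

If risk tolerance is Lipschitz and bounded away from zero and infinity, the structure holds at every wealth level when the interest rate and the rate of time preference are small. For smooth utilities of nonnegative consumption, including power and logarithmic utility, it holds when the two rates are equal and small, on a range of wealth that stays away from insolvency. We also prove Chen and Sun's conjecture that the patient limit is risk neutral but ambiguity averse. A stationary example with square root utility shows that the structure can fail for an impatient planner.

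## 1 Introduction

Structural results for risk averse inventory models with a fixed ordering cost rest on exponential utility. That assumption removes wealth from the state, so a poor firm and a rich firm must order alike. Chen et al. (2007) allow general concave utility when there is no fixed cost, and obtain wealth dependent base stock policies. They leave the general case with a fixed cost open. Chen and Sun (2012) add ambiguity and an infinite horizon, and prove that a stationary (s, S, p) policy is optimal, again for exponential utility. They conjecture that risk aversion disappears from their model as the discount factor tends to one, while ambiguity aversion survives.

This paper replaces exponential utility by patience, a natural condition when review periods are short. The data are stationary, and wealth includes inventory valued at purchase cost. Let $\gamma$ be the market discount factor and $\beta$ the planner's.

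* Suppose risk tolerance is bounded away from zero and infinity and has Lipschitz constant $\kappa$. Then a wealth dependent (s, S, p) policy is optimal whenever $\kappa(1-\gamma+|\ln(\beta/\gamma)|)$ is below a constant (Theorem 3.1). The case $\kappa=0$ is Chen and Sun's discounted theorem for a positive fixed cost.
* For smooth utilities of nonnegative consumption and $\beta=\gamma$ near one, the same structure is optimal on a range of wealth away from insolvency. There the exponential model gives the money value of the business up to a vanishing additive error (Theorem 3.2).
* The conjecture holds, for both classes of utilities (Corollary 3.3).
* Without a restriction on preferences, the structure fails even with stationary data and no ambiguity (Theorem 3.4).

The difficulty is that a fixed cost can make the value function nonconcave in wealth, which blocks the usual $k$-concavity induction. A direct continuity argument is also insufficient. Risk premia of order $1-\gamma$ per period add up to an amount of order one, comparable with the fixed cost. Moreover, near the reorder point an arbitrarily small perturbation could split the ordering region. We therefore control the *marginal* value of wealth, and combine this with a structure lemma for approximate solutions of the exponential Bellman equation.

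That patient consumers can insure themselves against transient risk goes back to Yaari (1976) and Bewley (1977); see also Levine and Zame (2002). Those results concern limiting consumption and welfare. Bäuerle, Pitera and Stettner (2024) study policy stability and vanishing discount under exponential criteria, and Wang and Atia (2026) study long run limits of risk neutral robust decision processes. The risk neutral (s, S, p) theorem is due to Chen and Simchi-Levi (2004b), with another proof by Huh and Janakiraman (2008). We know of no published result giving this structure exactly for non-exponential risk averse utility in the consumption model.

Section 2 formulates the model, and Section 3 states and proves the results. The appendices contain the standard dynamic programming arguments and concluding remarks.

## 2 Model formulations

### 2.1 Joint inventory and pricing system

In each period the planner raises inventory from $x$ to $y\ge x$ at cost $k1_{y>x}+v(y-x)$ and chooses a price $p$ in a compact interval. Unmet demand is backlogged, and $h$ is the holding and backlogging cost. Write $r=1-\gamma$.

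**Assumption 2.1** *The shock $\xi=(\xi_1,\xi_2)$ lies in a compact set $E\subset[0,\infty)^2$, and demand $D=\xi_1-\xi_2p$ always lies in $[\eta,\Xi]$, with $\eta>0$. The fixed cost $k$ is positive and $h$ is convex. The discount factor satisfies $\gamma\ge\gamma_0>0$. The function $\hat h(x)=h(x)+rvx$ tends to infinity as $|x|\to\infty$, for $\gamma=\gamma_0$ and for $\gamma=1$.*

Wealth $w$ is cash plus $vx$. Consumption $c$ is chosen after demand is seen, and next period's wealth is

$$w'=\frac{w-k1_{y>x}+P(y,p,\xi)-c}{\gamma},\qquad P(y,p,\xi)=(p-v)D-\hat h(y-D).$$

The function $P$ is jointly concave in $(y,p)$.

Fix an interval $Y=[\underline y,\bar y]$ such that, for every $\gamma\in[\gamma_0,1]$, some minimizer $y^*$ of $\hat h$ satisfies

$$\underline y\le y^*\le\bar y-\Xi,\qquad \hat h(\underline y)\ge\hat h(y^*)+2k,\qquad \hat h(\bar y-\Xi)\ge\hat h(y^*)+k.$$

By convexity, for all $p$ and $\xi$,

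$$P(y,p,\xi)\le P(y^*,p,\xi)-2k\ \ (y\le\underline y),\qquad P(y,p,\xi)\le P(y^*+\Xi,p,\xi)-k\ \ (y\ge\bar y).\tag{1}$$

Let $\underline x=\underline y-\Xi$, $X=[\underline x,\bar y]$ and $N=\lfloor|Y|/\eta\rfloor+1$. Let $M$ bound $k+|P|$ for all $y\in Y$ and all $p,\xi,\gamma$. Then $P\le M$ for every real $y$ as well. Unless stated otherwise, $C$ denotes a constant that depends only on the data in Assumption 2.1, and not on $\gamma$.

### 2.2 Risk and ambiguity averse consumption model

Let $\Theta$ be any nonempty set of distributions on $E$. In each period nature sees the history and the current order and price, and draws $\xi$ from some $f\in\Theta$. The planner maximizes the worst case expectation of $\sum_{t\ge0}\beta^tu(c_t)$. A plan is admissible if $\liminf_t\gamma^tw_t\ge0$ almost surely under every strategy of nature.

Write $\rho=-u'/u''$ for risk tolerance. We consider two classes of preferences.

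**(A)** $u$ is $C^2$ on $\mathbb R$ with $u'>0$, and $0<\rho_0\le\rho\le\rho_1<\infty$. The function $\rho$ is $\kappa$-Lipschitz, and $\beta\in(0,1)$. We normalize $u(\infty)=0$.

**(B)** $u$ is $C^2$ on $(0,\infty)$, with $u'>0>u''$ and $u'(\infty)=0$. Also $u(0)=u(0+)$, $u=-\infty$ on $(-\infty,0)$, and $\beta=\gamma$.

Let $J(z)$ be the optimal utility of a planner with wealth $z$ and no business. It satisfies

$$J(z)=\max_c\{u(c)+\beta J((z-c)/\gamma)\}.$$

In class (B), $J(z)=u(rz)/r$. Section 3.2 gives $J$ in class (A).

The Bellman operator $\mathcal T$ is defined by

$$\begin{aligned}
U(x,w)&=\sup_c\{u(c)+\beta V(x,(w-c)/\gamma)\},\\
W(y,w)&=\sup_p\inf_{f\in\Theta}\mathbf E_f\,U(y-D,w+P),\\
(\mathcal TV)(x,w)&=\sup_{y\ge x}W(y,w-k1_{y>x}).
\end{aligned}\tag{2}$$

It is monotone, and it satisfies a version of Blackwell's (1965) discounting condition in the wealth variable:

$$\mathcal T[V(\cdot,\cdot+a)]=(\mathcal TV)(\cdot,\cdot+\gamma a).\tag{3}$$

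Put $V_0(x,w)=J(w+M/r)$ and $V_n=\mathcal T^nV_0$.

**Lemma 1** *The functions $V_n$ decrease to an upper semicontinuous solution $V$ of $V=\mathcal TV$, for which the suprema in (2) are attained.*

*(a) For $x>\bar y$ it is optimal not to order. For $x\le\bar y$ nothing is lost by requiring $y\in Y$. We impose this restriction on $\mathcal T$ from now on.*

*(b) For $x,x'\in X$, we have $J(w-M/r)\le V_n(x,w)\le J(w+M/r)$ and $V_n(x',w+C)\ge V_n(x,w)$.*

*(c) Let $\hat V$ be upper semicontinuous on $X\times\mathbb R$ and nondecreasing in $w$. If $\hat V\ge J(\cdot-a)$ for some $a$ and $\mathcal T\hat V\le\hat V$, then $V\le\hat V$. If $\hat V\le J(\cdot+a)$ for some $a$ and $\hat V\le\max\{V,\mathcal T\hat V\}$, then $\hat V\le V$.*

**Proof.** See Appendix A. ■

Appendix B verifies, in the settings of our theorems, that $V$ is the optimal value and that decisions attaining the maxima in (2) are optimal. We measure values in money by

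$$\tilde V(x,w)=J^{-1}(V(x,w))-w,$$

and define $\tilde U$ and $\tilde W$ in the same way.

We say that *an (s, S, p) rule is optimal at wealth $w$* if there are $s(w)<S(w)$ such that it is optimal to order up to $S(w)$ when $x<s(w)$, and not to order otherwise. The price depends on inventory and wealth after ordering.

### 2.3 The exponential model

For $\theta>0$ let $F_\theta(a)=(1-e^{-\theta a})/\theta$, and let $F_0(a)=a$. Chen and Sun's general certainty equivalent with risk tolerance $1/\theta$ is

$$\mathcal G^\theta[Z]=F_\theta^{-1}\Big(\inf_{f\in\Theta}\mathbf E_fF_\theta(Z)\Big).$$

It is monotone and concave, and it commutes with adding constants. For a single $f$, its derivative in $\theta$ is $-\theta^{-2}\int_0^\theta t\,\mathrm{Var}_t(Z)\,dt$, with variances taken under exponential tilts of $f$. Hence

$$|\mathcal G^\theta[Z]-\mathcal G^{\theta'}[Z]|\le|\theta-\theta'|(\sup Z-\inf Z)^2.\tag{4}$$

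For $\gamma<1$, the contraction principle gives a unique bounded upper semicontinuous solution $G_{\gamma,\theta}$ on $X$ of

$$G(x)=\max_{y\in Y,\,y\ge x}\Big\{-k1_{y>x}+\max_p\mathcal G^\theta[P+\gamma G(y-D)]\Big\}.\tag{5}$$

With constant $\rho$ and $\theta=r/\rho$, this is Chen and Sun's Bellman equation. We need approximate solutions in a form that also makes sense at $\gamma=1$.

**Definition 2.1** *Let $H:Y\to\mathbb R$ be bounded and upper semicontinuous, with $\max H=k$. For $x\le\bar y$ put*

$$\phi(x)=\max_{y\in Y,\,y\ge x}\{H(y)-k1_{y>x}\}.$$

*The pair $(H,\lambda)$ is an $\epsilon$-solution for $(\gamma,\theta)$ if, for every $y\in Y$,*

$$\Big|H(y)+\lambda-\max_p\mathcal G^\theta[P+\gamma\phi(y-D)]\Big|\le\epsilon.\tag{6}$$

Equation (5) gives a $0$-solution $(H_{\gamma,\theta},\lambda_{\gamma,\theta})$, with $G_{\gamma,\theta}=\lambda_{\gamma,\theta}/r+\phi$. Its reorder point is denoted by $s_{\gamma,\theta}$, and its order-up-to levels are the points where $H_{\gamma,\theta}=k$. Section 3.1 shows that these objects extend to $\gamma=1$.

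Since $\phi$ is bounded, $\lambda_0:=\lambda_{1,0}$ is the optimal long run average profit of a risk neutral, ambiguity averse planner. Let $\underline G$ and $\underline\lambda\le\lambda_0$ denote $G_{\gamma,0}$ and $\lambda_0$ when $\Theta$ is replaced by all distributions on $E$. These are the discounted and average profits that can be guaranteed on every demand path.

## 3 Structural policies for infinite horizon models

**Theorem 3.1** *There are $\delta>0$ and $C$, depending only on the inventory data, $\rho_0$ and $\rho_1$, with the following property. For any $\Theta$ and any preferences in class (A) such that*

$$\epsilon:=\kappa\big(1-\gamma+|\ln(\beta/\gamma)|\big)\le\delta,$$

*an (s, S, p) rule is optimal at every wealth level. Moreover, if $\theta$ is the value of $-J''/J'$ at $w+\tilde V(\underline x,w)$, then*

$$|s(w)-s_{\gamma,\theta}|\le C\epsilon,\qquad H_{\gamma,\theta}(S(w))\ge k-C\epsilon,\qquad |r\tilde V(\underline x,w)-\lambda_{\gamma,\theta}|\le C\epsilon.$$

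**Theorem 3.2** *Fix $\Theta$, a utility in class (B), and $0<d<\bar d<\infty$. For power or logarithmic utility, $\bar d=\infty$ is allowed. Consider pairs $(\gamma,w)$ with $d\le rw+\underline\lambda\le\bar d$, and put*

$$\bar c=rw+\lambda_0,\qquad\theta=r/\rho(\bar c).$$

*For every $\epsilon>0$ there is $\delta>0$ such that, whenever $r/\bar c\le\delta$, an (s, S, p) rule is optimal at $w$ and*

$$|s(w)-s_{\gamma,\theta}|\le\epsilon,\qquad H_{\gamma,\theta}(S(w))\ge k-\epsilon,\qquad\sup_{x\in X}|\tilde V(x,w)-G_{\gamma,\theta}(x)|\le\epsilon.$$

Since $\bar c\ge d$, the condition on $r/\bar c$ holds throughout the range when $\gamma$ is near one. For power and logarithmic utility it also holds for any fixed $\gamma$ when $w$ is large.

**Corollary 3.3** *(a) Fix $u$, and let $\beta,\gamma\to1$ in either theorem. Uniformly over $x\in X$ and the wealth levels covered,*

$$r\tilde V(x,w)\to\lambda_0,\qquad s(w)\to s_{1,0},\qquad H_{1,0}(S(w))\to k.$$

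*(b) Let $G_t$ be Chen and Sun's finite horizon value for $\gamma=1$ and constant $\rho$. That is, $G_0=0$ and $G_t$ is the right side of (5) applied to $G_{t-1}$ with $\theta=1/((t+1)\rho)$. Then $G_t=t\lambda_0+O(\ln t)$ on $X$.*

We first study approximate solutions and derive a criterion for exact optimality. We then verify the criterion for each class of utilities.

### 3.1 Bellman equation

For an $\epsilon$-solution define, on $Y$,

$$Q(y)=\max_p\mathcal G^\theta[P(y,p,\xi)],\qquad\Delta(x)=H(x)-\sup_{y\in Y,\,y>x}\{H(y)-k\}.$$

The function $Q$ is concave and $C$-Lipschitz. The function $\Delta$ is the advantage of not ordering. Let $x^*$ maximize $Q$.

**Lemma 2** *There are $\epsilon_0,q>0$ and $C$, depending only on the inventory data, such that the following holds for $\gamma\in[\gamma_0,1]$, $\theta\ge0$ and $\epsilon\le\epsilon_0$. For every $\epsilon$-solution, the point $s=\min\{y\in Y:Q(y)\ge\lambda\}$ exists, and:*

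*(a) $Q(s)=\lambda$, $Q(x^*)\ge\lambda+q$, $|H|\le C$, and $H(y)\le C(y-s)^++C\epsilon$.*

*(b) $\Delta(x)\le q(x-s)+C\epsilon$ for $x\le s$, and $\Delta(x)\ge q(x-s)-C\epsilon$ for $x\ge s$.*

*(c) Two $\epsilon$-solutions for the same $(\gamma,\theta)$ differ by at most $C\epsilon$ in each of $\lambda$, $s$ and $H$.*

**Proof.** Write $\approx$ for equality up to $C\epsilon$. Like Chen and Sun, we use inductions along the inventory level in steps of $\eta$. Each has at most $N$ steps, so errors remain of order $\epsilon$.

*Step 1: levels below $x^*$.* Let $S$ maximize $H$. We have $\phi=0$ to the left of $Y$, $\phi\ge0$ on $(-\infty,S]$, and $H\le\phi\le H^+\le k$ on $Y$. By (6),

$$H(y)\le Q(y)-\lambda+\epsilon+\sup_{x\le y-\eta}\phi(x).\tag{7}$$

Taking $y=S$ gives $Q(S)\ge\lambda-\epsilon$. Induction in (7) gives $k\le N(Q(x^*)-\lambda+\epsilon)$. Thus $Q(x^*)\ge\lambda+q_0$, where $q_0=k/(2N)$. Write $\{Q\ge\lambda\}=[s,\bar s]$.

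Between $S$ and $\bar s$, concavity gives $Q\ge\lambda-\epsilon$. Induction in the lower bound of (6) therefore gives

$$\phi\ge-2N\epsilon\ \text{ on }(-\infty,\bar s],\qquad H\ge Q-\lambda-C\epsilon\ \text{ on }[\underline y,\bar s].\tag{8}$$

In particular $\lambda\ge Q(x^*)-k-C\epsilon>Q(\underline y)$, by (1). Hence $Q(s)=\lambda$.

Since $Q\le\lambda$ to the left of $s$, (7) and (8) show that $\phi\approx0$ on $(-\infty,s]$. So $H\approx Q-\lambda$ on $Y\cap(-\infty,s+\eta]$, and $S>s$.

Put $q_1=q_0/|Y|$. By concavity, $Q(x)-\lambda$ is at most $q_1(x-s)$ to the left of $s$, and at least $q_1(x-s)$ on $[s,x^*]$. Also $\Delta\ge H$, with equality to the left of $S$. This proves (b) for $x\le x^*$.

*Step 2: levels above $x^*$.* We claim that for $\mu\in[0,1]$ and $y\le\bar y$,

$$\phi(x)\ge\mu(\phi(y)-k)-C\epsilon\quad\text{if }x=(1-\mu)a+\mu y,\ a\le x^*,\tag{9}$$

$$H(x)\ge(1-\mu)q_0+\mu(H(y)-k)-C\epsilon\quad\text{if }x=(1-\mu)x^*+\mu y,\ y\ge x^*.\tag{10}$$

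For $x\le x^*$, (9) follows from (8). Suppose that (9) holds for $x\le\hat x$, and take $x\in[x^*,\hat x+\eta]$.

To prove (10), let $p^*$ attain $Q(x^*)$, and let $p_y$ attain the maximum in (6) at $y$. At $x$ use the price $(1-\mu)p^*+\mu p_y$. The next inventory level is $x'=(1-\mu)a'+\mu y'\le\hat x$, where $a'\le x^*$ and $y'$ are the successors of $x^*$ and $y$. By (9), for every shock,

$$P+\gamma\phi(x')\ge(1-\mu)P(x^*,p^*,\xi)+\mu\big[P(y,p_y,\xi)+\gamma\phi(y')-k\big]-C\epsilon.$$

Concavity of $\mathcal G^\theta$ and (6) now give (10).

To prove (9) for $x>x^*$, choose $\hat y\ge y$ with $H(\hat y)\ge\phi(y)$. Then $x=(1-\hat\mu)x^*+\hat\mu\hat y$ with $\hat\mu\le\mu$. Since $H(\hat y)\le k$, (10) applied to $\hat y$ gives (9). This completes the induction.

From (10), for $x^*\le x<y$,

$$H(x)-H(y)+k\ge q_1(y-x)-C\epsilon.\tag{11}$$

*Step 3: a uniform margin.* We now know that $\Delta\ge-C\epsilon$ on $[s,\bar y]$. Hence $\phi(x)\approx H(\max\{x,s\})$ for all $x\le\bar y$. Since $P$ is Lipschitz in $y$, induction in (6) gives

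$$|H(x)-H(y)|\le C|x-y|+C\epsilon.\tag{12}$$

This completes (a). By (11) and (12), the left side of (11) is at least

$$\max\{q_1(y-x),\,k-C(y-x)\}-C\epsilon.$$

The maximum is bounded below by a positive constant. Since $Y$ is bounded, (b) follows for a suitably small $q$.

*Step 4: stability.* Let $(H',\lambda')$ be another $\epsilon$-solution, and suppose that $\lambda'>\lambda+(2N+2)\epsilon$. A maximizer $S'$ of $H'$ has $Q(S')\ge\lambda'-\epsilon\ge\lambda$, so $S'\le\bar s$.

On $[\underline y,\bar s]$ we have $\phi\ge H^+-2N\epsilon$ and $\phi'\le(H')^+$. Induction in (6) gives $H'<H$ and $\phi'\le\phi+2N\epsilon$ there. This contradicts $H'(S')=k$. By symmetry, $\lambda\approx\lambda'$.

The slope bound on $Q$ in Step 1 gives $s\approx s'$. Both $\phi$ and $\phi'$ are then $\approx0$ up to $\max\{s,s'\}$. Beyond that point they are $\approx H$ and $\approx H'$. One more induction gives $H\approx H'$. ■

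By (4), a $0$-solution for $(\gamma,\theta)$ is a $C(|\gamma-\gamma'|+|\theta-\theta'|)$-solution for $(\gamma',\theta')$. Also, (b) shows that $H$ determines $s$ up to $C\epsilon$. Hence $H_{\gamma,\theta}$, $\lambda_{\gamma,\theta}$ and $s_{\gamma,\theta}$ are Lipschitz in $(\gamma,\theta)$, and they extend to $\gamma=1$. In particular,

$$|G_{\gamma,\theta}-\lambda_0/r|\le C(1+\theta/r),\qquad|G_{\gamma,\theta}-G_{\gamma,\theta'}|\le C|\theta-\theta'|/r.\tag{13}$$

Lemma 2 settles the ordering decision except in a thin band around $s$. The next result settles it in the band too.

**Proposition 1** *Fix $\bar\theta$. Let $(H,\lambda)$ be an $\epsilon$-solution for $(\gamma,\theta)$, with $\theta\le\bar\theta$, and let $I$ be an interval containing $w_0$. Suppose that:*

*(i) for some constant $g$, $|\tilde W(y,w)-g-H(y)|\le\epsilon$ for all $y\in Y$ and $w\in I\cup(I-k)$;*

*(ii) for $x\in X$ and $|a|\le M$, an optimal consumption in $U(x,w_0+a)$ leads to next wealth in $I$;*

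*(iii) for some $m>0$, the function $a\mapsto U(\underline x,w_0+a)/m-F_\theta(a)$ is $\epsilon$-Lipschitz on $[-M,M]$.*

*If $\epsilon$ is below a constant depending only on the inventory data and $\bar\theta$, then an (s, S, p) rule is optimal at $w_0$. Moreover, $|s(w_0)-s|\le C\epsilon$ and $H(S(w_0))\ge k-2\epsilon$.*

**Proof.** By (i) and Lemma 2(b), there is a band $B=Y\cap[s-C\epsilon,s+C\epsilon]$ with the following property. At every $w\in I$, ordering is optimal to the left of $B$ and not ordering is optimal to its right.

A maximizer $S(w)$ of $W(\cdot,w-k)$ has $H(S(w))\ge k-2\epsilon$. For small $\epsilon$, Lemma 2(a) places both $S(w)$ and $x^*$ to the right of $B$. We may also assume that $B$ is shorter than $\eta$. The value of ordering is thus constant on $B$, and it suffices to show that $W(\cdot,w_0)$ increases on $B$.

Every successor $x'$ of a level in $B$ lies to the left of $B$. So $V(x',\cdot)=V(\underline x,\cdot)$ on $I$, and (ii) gives $U(x',w_0+a)=U(\underline x,w_0+a)$ for $|a|\le M$. Define

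$$\hat U(a)=\frac{U(\underline x,w_0+a)-U(\underline x,w_0)}m,\qquad\Psi(y)=\max_p\inf_f\mathbf E_f\hat U(P(y,p,\xi)).$$

On $B$, the function $W(\cdot,w_0)$ is an increasing affine transform of $\Psi$. By (iii), $|\Psi-F_\theta(Q)|\le M\epsilon$ on $Y$. Also, for $a,a'\in[-M,M]$,

$$\hat U((1-\mu)a+\mu a')\ge(1-\mu)\hat U(a)+\mu\hat U(a')-4M\mu\epsilon.$$

The error here is proportional to $\mu$, which is what allows an exact conclusion.

Take $x_1<x_2$ in $B$ and write $x_2=(1-\mu)x_1+\mu x^*$. Mixing the prices that attain $\Psi(x_1)$ and $\Psi(x^*)$ gives

$$\Psi(x_2)-\Psi(x_1)\ge\mu\big[\Psi(x^*)-\Psi(x_1)-4M\epsilon\big]\ge\mu\big[e^{-\bar\theta M}(q-C\epsilon)-6M\epsilon\big]>0.$$

So there is a single threshold, and it lies in $B$. By upper semicontinuity, not ordering is optimal at the threshold itself. ■

### 3.2 Bounded risk tolerance

In this subsection constants may also depend on $\rho_0$ and $\rho_1$.

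Put $b=\ln(\beta/\gamma)$. Define $c(\ell)$ by $u'(c(\ell))=e^{-\ell}$, and let $\varrho(\ell)=c'(\ell)=\rho(c(\ell))$. The deterministic Euler equation gives

$$z(\ell)=\sum_{t\ge0}\gamma^tc(\ell+tb),\qquad J(z(\ell))=\sum_{t\ge0}\beta^tu(c(\ell+tb)),\qquad J'(z(\ell))=e^{-\ell}.$$

The series converge because $c(\cdot)$ is Lipschitz and $|u|\le\rho_1u'$. As in Wilson (1968) and Smith (1998), risk tolerances add. The risk tolerance of $J$ is

$$R(\ell)=z'(\ell)=\sum_{t\ge0}\gamma^t\varrho(\ell+tb)\in[\rho_0/r,\ \rho_1/r].$$

Since $|\varrho'|\le\kappa\varrho$, we have $|R'|\le\kappa R$. Thus $\vartheta=-J''/J'$ satisfies

$$0<\vartheta\le r/\rho_0,\qquad|\vartheta(z)-\vartheta(z')|\le\kappa r^2|z-z'|/\rho_0^2.\tag{14}$$

Call a function $K$ of wealth *$\nu$-regular* if all difference quotients of $J^{-1}\circ K$ lie in $[e^{-\nu},e^\nu]$. This says that marginal utility is nearly determined by the utility level. Unlike concavity, the property is preserved by both maxima and minima. It is also preserved by translations of wealth.

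**Lemma 3** *If $\kappa r$ is small enough, then $V(x,\cdot)$, $U(x,\cdot)$ and $W(y,\cdot)$ are $C\kappa r$-regular for all $x\in X$ and $y\in Y$.*

**Proof.** We use induction on $n$. The function $V_0$ is $0$-regular. Suppose that $V_n(x,\cdot)$ is $\nu$-regular for all $x\in X$, with $\nu\le1$. Let $U_n$ and $W_n$ be the corresponding functions in (2).

*Consumption improves regularity.* Let $c$ be optimal in $U_n(x,w)$, with next wealth $w'$. Define $\ell_1,\ell_2,\ell$ by

$$c=c(\ell_1),\qquad V_n(x,w')=J(z(\ell_2+b)),\qquad U_n(x,w)=J(z(\ell)).$$

Perturbing $c$ in each direction and using $\nu$-regularity gives $|\ell_1-\ell_2|\le\nu$. Moreover,

$$u(c(\ell_1))+\beta J(z(\ell_2+b))=J(z(\ell))=u(c(\ell))+\beta J(z(\ell+b)),$$

which is equivalent to

$$\int_\ell^{\ell_1}e^{-t}\varrho(t)\,dt=\gamma\int_{\ell_2}^{\ell}e^{-t}R(t+b)\,dt.$$

So $\ell$ lies between $\ell_1$ and $\ell_2$. With $\alpha=\rho_0/(e\rho_1)$,

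$$\alpha r|\ell_1-\ell|\le|\ell-\ell_2|\le Cr|\ell_1-\ell|.\tag{15}$$

It follows that $|\ell_1-\ell|\le\nu/(1+\alpha r)$.

Optimal consumptions are locally bounded in $w$, so $U_n(x,\cdot)$ is locally Lipschitz. By the envelope argument its derivative, where it exists, is $u'(c)$. The derivative of $J^{-1}\circ U_n(x,\cdot)$ is then $e^{\ell-\ell_1}$. Hence $U_n(x,\cdot)$ is $\nu/(1+\alpha r)$-regular.

*Risk costs little regularity.* Fix $y$, $p$ and $f$. Put $Z(w)=J^{-1}(U_n(y-D,w+P))$, and define $\bar z(w)$ by $J(\bar z)=\mathbf E_fJ(Z)$. By Lemma 1(b) and regularity, $|Z-\bar z|\le C$.

The function $z\mapsto J'(z)+\vartheta(\bar z)J(z)$ has derivative $J'(z)(\vartheta(\bar z)-\vartheta(z))$. By (14), this is at most $C\kappa r^2J'(\bar z)$ in absolute value when $|z-\bar z|\le C$. On taking expectations the terms in $J$ cancel, and we obtain

$$|\mathbf E_fJ'(Z)-J'(\bar z)|\le C\kappa r^2J'(\bar z).$$

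For almost every $w$, we have $\bar z'=\mathbf E_f[J'(Z)Z']/J'(\bar z)$. Expectation therefore increases the regularity parameter by at most $C_1\kappa r^2$, for a constant $C_1$.

The remaining operations in (2) preserve regularity. Thus $W_n$ and $V_{n+1}$ are regular with parameter $\nu/(1+\alpha r)+C_1\kappa r^2$. This is at most $\nu$ if $\nu=C_1(1+\alpha)\kappa r/\alpha$. The induction closes and passes to the limit $V$. The same two steps then apply to $U$ and $W$. ■

**Proof of Theorem 3.1.** By Lemma 3, $\tilde V$, $\tilde U$ and $\tilde W$ are $C\kappa r$-Lipschitz in wealth.

Apply (15) to an optimal consumption in $U(x,w)$. It gives

$$c=c(\ell)+O(\kappa r),\qquad w'+\tilde V(x,w')=z(\ell+b)+O(\kappa r).$$

We also have $w+\tilde U(x,w)=z(\ell)=c(\ell)+\gamma z(\ell+b)$ and $w=c+\gamma w'$. Together with $r|\tilde V|\le M$ and $|z(\ell+b)-z(\ell)|\le\rho_1|b|/r$, these relations yield

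$$\tilde U(x,w)=\gamma\tilde V(x,w')+O(\kappa r),\qquad|w'-w|\le C(1+|b|/r).\tag{16}$$

Fix $w_0$. Let $I$ be centered at $w_0$, with radius $C(1+|b|/r)$ large enough for (ii). Within distance $M$ of $I$, each of $\tilde V,\tilde U,\tilde W$ varies in wealth by at most $C\kappa(r+|b|)=C\epsilon$. Put

$$g=\max_y\tilde W(y,w_0)-k,\qquad H=\tilde W(\cdot,w_0)-g.$$

Then (i) holds with error $C\epsilon$, and $\tilde V(x,w_0)=g+\phi(x)+O(\epsilon)$. By (16),

$$J^{-1}(U(x,w_0+a))=w_0+a+\gamma g+\gamma\phi(x)+O(\epsilon)\qquad(x\in X,\ |a|\le M).\tag{17}$$

All these points are within $C$ of $z_0=w_0+\tilde V(\underline x,w_0)$. Let $\theta=\vartheta(z_0)$. By (14), the function

$$a\mapsto\frac{J(z_0+a)-J(z_0)}{J'(z_0)}$$

differs from $F_\theta$ by $O(\kappa r^2)$ in $C^1$ norm on bounded intervals. Substituting (17) into the definition of $W$ gives

$$g+H(y)=\gamma g+\max_p\mathcal G^\theta[P+\gamma\phi(y-D)]+O(\epsilon).$$

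So $(H,rg)$ is a $C\epsilon$-solution for $(\gamma,\theta)$.

The same $C^1$ estimate and Lemma 3 show that, for some $m>0$, the derivative of $U(\underline x,w_0+a)$ in $a$ is $m(e^{-\theta a}+O(\epsilon))$ almost everywhere on $[-M,M]$. This is (iii). Proposition 1, with $\bar\theta=1/\rho_0$, gives the structure. Lemma 2(c) gives the estimates. ■

### 3.3 Nonnegative consumption

Now risk tolerance may vanish at zero consumption and be unbounded at infinity. We instead bound $V$ locally between two exponential models.

**Proof of Theorem 3.2.** Take any sequence of pairs $(\gamma,w_0)$ in the stated range with $r/\bar c\to0$. It suffices to prove the conclusions along a subsequence, with errors $o(1)$. Constants may now depend on $u$ and $d$.

For each pair, make an affine change of $u$ so that $u(\bar c)=0$ and $u'(\bar c)=1/\bar c$. This changes neither the decisions nor $\tilde V$. Put $\bar u(t)=u(\bar c+\bar ct)$ and $A=-\bar u''(0)$. Then $\bar u(0)=0$, $\bar u'(0)=1$ and $\theta=rA/\bar c$.

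Either $\bar c$ stays in a compact subset of $(0,\infty)$, or $u$ is a power or logarithm and $\bar u$ does not depend on $\bar c$. So we may assume that $\bar u$ converges in $C^2$ on compact subsets of $(-1,\infty)$.

*Step 1: trial functions.* Fix $0<A_-<\lim A<A_+$, and set

$$\theta_\pm=rA_\pm/\bar c,\qquad G_\pm=G_{\gamma,\theta_\pm},\qquad t_\pm(x,w)=r(w+G_\pm(x))/\bar c-1.$$

By (13), $G_\pm=\lambda_0/r+O(1)$ and $\underline G=\underline\lambda/r+O(1)$.

The decisions optimal for $\underline G$ show that $\hat V=J(w+\underline G(x))$ satisfies $\mathcal T\hat V\ge\hat V$. So Lemma 1(c) gives

$$V(x,w)\ge J(w+\underline G(x)).\tag{18}$$

The ratio $(rw_0+\underline\lambda)/\bar c$ is bounded away from zero. Hence there are constants $a,B>0$ such that, eventually, $rV\ge-B$ wherever $t_+\ge-4a$.

Shrink $a$ so that on $[-4a,4a]$ the ratio $-\bar u''/\bar u'$ eventually stays in a compact subset of $(A_-,A_+)$. Then, for some $\omega>0$,

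$$F_{A_+}(t)+\omega t^2\le\bar u(t)\le F_{A_-}(t)-\omega t^2\qquad(|t|\le4a).\tag{19}$$

For either sign, consider $\hat V=\psi(t_\pm)/r$, and write $t=t_\pm(x,w)$. For a decision $(y,p)$ put

$$Z=P-k1_{y>x}+\gamma G_\pm(y-D)-G_\pm(x),\qquad\hat t=t+rZ/\bar c.$$

Then $Z$ is uniformly bounded, so $\hat t-t\to0$ uniformly. By (5), $\max_{y,p}\mathcal G^{\theta_\pm}[Z]=0$. If the planner consumes $\bar c(1+\tau)$, the next value $t'$ satisfies $r\tau+\gamma t'=\hat t$. Therefore

$$r\mathcal T\hat V=\sup_{y,p}\inf_f\mathbf E_f\sup_{r\tau+\gamma t'=\hat t}\{r\bar u(\tau)+\gamma\psi(t')\}.\tag{20}$$

*Step 2: upper bound.* Use the minus sign. Let $\psi=F_{A_-}$ on $[-2a,2a]$, continued by its tangent lines. Let $\Lambda$ be the tangent to $\psi$ at $\hat t$.

For $|\hat t|\le2a$, the convex function $\Lambda-\bar u$ has its minimum at a point $\tau$ between $0$ and $\hat t$. By (19) and the curvature of $\psi$, that minimum is at least a positive constant times $(\hat t-\tau)^2+\tau^2$. For $|\hat t|>2a$, the tangent is the one at $\pm2a$. Thus, for some $\omega_1>0$,

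$$\Lambda-\bar u\ge\omega_11_{|\hat t|\ge a}.$$

In particular $\psi\ge\bar u$. Since $\psi\le\Lambda$, the inner supremum in (20) is at most $\psi(\hat t)-r\omega_11_{|\hat t|\ge a}$.

* If $|t|\le3a/2$, then $\inf_f\mathbf E_f\psi(\hat t)=\psi(t+(r/\bar c)\mathcal G^{\theta_-}[Z])\le\psi(t)$.
* If $|t|>3a/2$, then $|\hat t|\ge a$. Concavity and (4) give $\inf_f\mathbf E_f\psi(\hat t)\le\psi(t)+O(r^2/\bar c^2)$. The error is eventually less than $r\omega_1$.

Hence $\mathcal T\hat V\le\hat V$, and Lemma 1(c) gives

$$rV\le\psi(t_-)\le t_-\quad\text{on }X\times\mathbb R.\tag{21}$$

*Step 3: lower bound.* Use the plus sign. Choose a nondecreasing $C^2$ function $\psi$ that equals $F_{A_+}$ on $[-2a,2a]$ and is at most $F_{A_+}$ on $[-4a,4a]$. Require it to be constant on each side of $[-3a,3a]$, with left value at most $-B$. Set $\hat V=-\infty$ where $t<-4a$. By (19), $\bar u-\psi\ge\omega a^21_{|t|\ge a}$ on $[-4a,\infty)$.

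Where $t\le-3a$, we have $\hat V\le V$ by Step 1. Elsewhere, use the decision optimal for $G_+$ and take $\tau=t'=\hat t$. The expression in braces in (20) is then at least $\psi(\hat t)+r\omega a^21_{|\hat t|\ge a}$.

* If $|t|\le3a/2$, then $\inf_f\mathbf E_f\psi(\hat t)=\psi(t)$.
* Otherwise $|\hat t|\ge a$. Jensen's inequality gives $\mathbf E_fZ\ge0$ for every $f$, so $\mathbf E_f\psi(\hat t)\ge\psi(t)-O(r^2/\bar c^2)$. The error is eventually less than $r\omega a^2$.

Thus $\hat V\le\max\{V,\mathcal T\hat V\}$, and Lemma 1(c) gives

$$rV\ge F_{A_+}(t_+)\quad\text{where }|t_+|\le2a.\tag{22}$$

*Step 4: the value.* Call a sequence of intervals $[w_0-L,w_0+L]$ a *window* if $L\ge1$ and $rL^2/\bar c\to0$. On a window, $t_+=O(rL/\bar c)$, so $F_{A_+}(t_+)=t_++o(r/\bar c)$.

Write $G=G_{\gamma,\theta}$. By (13), $|G_\pm-G|\le C(A_+-A_-)$. Since $A_+-A_-$ can be arbitrarily small, (21) and (22) give

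$$\bar c\,V(x,w)\le w+G(x)-\bar c/r+o(1)\tag{23}$$

uniformly on $X\times\mathbb R$, with equality up to $o(1)$ on every window. Also $\bar cJ(z)=z-\bar c/r+o(1)$ when $|z-\bar c/r|=O(L)$. Hence $\tilde V=G+o(1)$ on every window.

*Step 5: the marginal value.* Let $w$ lie in a window, and consume $c=\bar c(1+\tau)$. Next wealth satisfies

$$w'-w_0=(w-w_0-\lambda_0-\bar c\tau)/\gamma.$$

By (23),

$$\bar c\,[u(c)+\gamma V(x,w')]\le w+\gamma G(x)-\bar c/r-\bar c\,[\tau-\bar u(\tau)]+o(1),$$

with equality up to $o(1)$ at $\tau=0$. It follows that

$$\bar c\,U(x,w)=w+\gamma G(x)-\bar c/r+o(1).\tag{24}$$

It also follows that every optimal $\tau$ satisfies $\tau-\bar u(\tau)=o(1/\bar c)$. Since $\bar u$ is concave and uniformly strictly concave near zero, $\tau=o(\bar c^{-1/2})$.

Optimal next wealth therefore lies in a window. This gives (ii), with $I$ a window. Next, $u'(c)=(1+o(1))/\bar c$ at every optimal consumption, so the envelope argument gives (iii) with $F_0$ and $m=1/\bar c$. Finally, (24) and (4) give

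$$\tilde W(y,w)=\max_p\mathcal G^\theta[P+\gamma G(y-D)]+o(1)$$

on every window. This is (i) with $H=H_{\gamma,\theta}$, which is an $o(1)$-solution for $(\gamma,0)$ because $\theta\to0$. Proposition 1 completes the proof. ■

**Proof of Corollary 3.3.** In both theorems $\theta\to0$ uniformly. Part (a) follows from Lemma 1(b), (13), and the Lipschitz dependence on $(\gamma,\theta)$.

For (b), let $\phi$ correspond to $H_{1,0}$. By (4), step $t$ of the recursion increases $\sup_X|G_t-t\lambda_0-\phi|$ by at most $C/((t+1)\rho)$. Summing over $t$ proves the claim. ■

### 3.4 An impatient planner

**Theorem 3.4** *Let $u(c)=\sqrt c$ for $c\ge0$, and $u(c)=-\infty$ otherwise. There are data satisfying Assumption 2.1, a singleton $\Theta$, discount factors $\beta<\gamma$ and a wealth $w$ such that not ordering is strictly optimal at $x=2$, while ordering is strictly optimal at $x=4$.*

As in the finite horizon example of Chen and Simchi-Levi (2004a), a price cut lets a higher inventory level lead to a lower one. Here the data are stationary, and it is the attitude to risk that changes over time.

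**Proof.** Take $\gamma=1/2$, $k=3$, $v=0$ and $h(x)=h_0\,\mathrm{dist}(x,[0,1])$. Let

$$p=\tfrac1{14}-\zeta\sigma,\qquad D=1+a\sigma,\qquad\sigma\in[0,1].$$

Here $a=0$ with probability $\zeta>0$, and otherwise $a$ is $45$ or $46$ with equal probability. For $\beta\le1/2$, we have $J(z)=\sqrt{z/(1-2\beta^2)}$, and Lemma 1 and (18) apply unchanged.

Since $a=0$ is always possible and $\sigma=0$ is always available, $\underline G$ is the value of the deterministic problem with unit demand. Thus $\underline G(x)=1/7-K(x)$, where $K\ge0$ is the least discounted cost of that problem. It does not depend on $\zeta$.

Ordering up to $2$ every second period gives $K(0)\le4$ and $K(1)\le2$. Now let $h_0\to\infty$ and $x\to x_0\in[0,1]$. Over any fixed number of periods, a plan of bounded cost keeps ending inventory within $o(1)$ of $[0,1]$. It must order at least once in every two consecutive periods, and must order immediately if $x_0<1$. Hence

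$$\liminf K(x)\ge4-2\cdot1_{x_0=1}.\tag{25}$$

*Reduction to one period.* Every shock has positive probability, so induction on $V_n$ shows that $V(x,w)=-\infty$ when $w+\underline G(x)<0$. Otherwise $0\le V(x,w)\le J(w+M/r)$, by (18). Consequently, as $\beta\to0$,

$$U(x,w)\to\sqrt{w+\gamma\underline G(x)},$$

uniformly for $x\in X$ and large $w$ in bounded sets. Also $2\sqrt w(\sqrt{w+t}-\sqrt w)\to t$ as $w\to\infty$, uniformly for bounded $t$.

Let $\beta\to0$, then $w\to\infty$, then $\zeta\to0$. After an increasing affine transformation, the value of moving from $x$ to $y$ converges uniformly to $\Phi(y)-3\cdot1_{y>x}$, where

$$\Phi(y)=\max_{\sigma\in[0,1]}\frac12\sum_{a\in\{45,46\}}\Big[\frac{a\sigma}{14}-h(x_a)+\frac{4-K(x_a)}2\Big],\qquad x_a=y-1-a\sigma.$$

*The comparison.* Taking $\sigma=0$ gives $\Phi(2)\ge1$. Taking $\sigma=1$ gives $\Phi(47)\ge13/4+1/2=15/4$.

As $h_0\to\infty$, both next inventory levels must approach $[0,1]$ for the value to stay bounded below. If the limiting $\sigma$ is positive, at most one of them tends to $1$. So (25) gives

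$$\limsup\max_y\Phi(y)\le15/4.$$

At $y=4$ the limiting $\sigma$ must lie in $[2/45,3/46]$, so

$$\limsup\Phi(4)\le3/14+1/2=5/7.$$

The value of ordering thus tends to $3/4$ at both $x=2$ and $x=4$, and $5/7<3/4<1$. Choose in turn $h_0$ large, $\zeta$ small, $w$ large and $\beta$ small. Both strict inequalities persist. ■

# Appendix

## A Proof of Lemma 1

Since $P\le M$, (3) gives $V_1\le V_0$. So the sequence decreases.

(a) We adapt Chen and Sun's bounds on the policy parameters. Each $V_n$ has two properties:

* $V_n(x,w)\ge V_n(x',w-k)$ for $x\le x'$, because a decision at $x'$ can be copied at $x$ for an extra cost of at most $k$.
* $V_n$ is nondecreasing in $x$ on $(-\infty,y^*]$. This follows by induction, because $P$ is nondecreasing in $y$ there.

Combining them with (1) gives

$$W_n(y,w)\le W_n(y^*,w-k)\ \ (y\le\underline y),\qquad W_n(y,w)\le W_n(y^*+\Xi,w)\ \ (y\ge\bar y).$$

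For $y>x\ge y^*+\Xi$, we have $P(x,p,\xi)\ge P(y,p,\xi)$, and hence $W_n(x,w)\ge W_n(y,w-k)$. This proves (a) for each $V_n$. The two properties pass to $V$, so (a) holds for $V$ as well.

Thus $y$ may be confined to a compact set. The consumption objective is at most $u(c)+\beta V_0(x,(w-c)/\gamma)$, which tends to $-\infty$ as $|c|\to\infty$, locally uniformly in $w$. So each operation in (2) preserves upper semicontinuity and commutes with decreasing limits of such functions. This gives $V=\mathcal TV$, with attained maxima.

(b) The first bound follows by induction from (3). For the second, if $x'<\underline y$ then every $y\in Y$ is available, so a wealth shift of $k$ suffices. Otherwise, do not order at $x'$, and copy the price and consumption used at $x$. The profit is lower by at most $2M$, and the next inventory level is at most $x'-\eta$. Induction in steps of $\eta$, for all $n$ at once, shows that a shift of $k+2MN$ suffices.

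(c) In the first case, (b) gives $V\le\hat V(\cdot,\cdot+a')$ for some $a'\ge0$. Applying $\mathcal T$ and (3) replaces $a'$ by $\gamma a'$. Iterate, and use the right continuity of nondecreasing upper semicontinuous functions.

In the second case, $\hat V\le V(\cdot,\cdot+a')$ for some $a'\ge0$. Then $\hat V\le\max\{V,\mathcal T\hat V\}\le V(\cdot,\cdot+\gamma a')$, and we conclude in the same way. ■

## B Optimality of the Bellman decisions

Under an admissible plan, $\limsup_n\sum_{t<n}\gamma^tc_t\le w+M/r$ almost surely. Its total utility is therefore at most $V_0$. Apply this bound to the continuation after $n$ periods, and let nature choose near minimizers in (2) until then. The plan's value is at most $V_n$ for every $n$, and hence at most $V$.

Conversely, suppose that $V(x,w)>-\infty$, and follow a measurable selection of the maximizers in (2). Under every strategy of nature,

$$V(x,w)\le\mathbf E\Big[\sum_{t<n}\beta^tu(c_t)+\beta^nV(x_n,w_n)\Big].$$

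In Theorem 3.1, both $u$ and $V$ are negative. We may drop the last term and use monotone convergence. By (16), wealth increments are bounded once inventory is in $X$, so the plan is admissible.

In Theorems 3.2 and 3.4, almost surely $c_t\ge0$ and $w_t\ge-M/r$. So the plan is admissible, and $w_n=O(\gamma^{-n})$ uniformly over paths. Since $J(z)^+=o(z)$ and $\beta\le\gamma$, the positive part of the last term tends to zero uniformly. The partial sums are uniformly bounded above, and Fatou's lemma shows that the plan's value is at least $V(x,w)$.

## C Concluding remarks and additional discussions

For a patient planner in either class, exponential utility is not needed for the (s, S, p) structure. The exponential model still supplies the approximate policy, once its risk tolerance is set to that of the planner's indirect utility at her current total wealth.

We have not computed the thresholds $\delta$, and the proofs would give conservative values. Theorem 3.2 does not cover $\beta\ne\gamma$ or wealth close to insolvency. The example in Theorem 3.4 uses both pricing and a small $\beta$, so it does not decide whether the stationary structure can fail when $\beta=\gamma$ or when the price is fixed.
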